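# On the validity of block correlation matrices with a common between group correlation, for Kendall's tau and symmetric binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block correlation matrices with $p$ groups of size $n\ge2$, a within group correlation $b_k\in[1/4,1/2]$ for each group, and one between group correlation $c\le0$. Roustant and Deville proved that such a matrix is positive definite exactly when $c$ exceeds the negative root of a polynomial of degree $p$. We determine how much of this survives when the matrix must be a Kendall's tau matrix or, equivalently, the correlation matrix of symmetric binary variables.

Firstly, the root is within $O(p^{-2})$ of the smallest attainable $c$, and this order is optimal for fixed $n$. Secondly, the smallest attainable $c$ is a piecewise affine function of $b$ with at least $(n+1)^{(1-o(1))p^2}$ pieces as $p\to\infty$, and at most $(n(p+1))^{p^2+p}$. The same bounds hold for the least degree of a polynomial that could replace the determinant. Thirdly, for every fixed $n\geq 2$ and rational parameters written in binary, deciding attainability is NP-complete, even among positive definite matrices.

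## 1 Introduction

Let $p,n\ge2$, $b=(b_1,\dots,b_p)$ and $c\in\mathbb R$. This paper is about the $np\times np$ matrices

$$A(b,c)=\begin{pmatrix}A_1&cJ_n&\cdots&cJ_n\\ cJ_n&A_2&\ddots&\vdots\\ \vdots&\ddots&\ddots&cJ_n\\ cJ_n&\cdots&cJ_n&A_p\end{pmatrix},\qquad A_k=(1-b_k)I_n+b_kJ_n,$$

where $J_n$ is the matrix of ones. They form the class $\mathcal B_p^{\text{bg-iso}}$ of Roustant and Deville [17], with equal group sizes. These authors showed that the values of $c$ for which $A(b,c)\succ0$ form an interval bounded by two roots of a polynomial of degree $p$. Validity can thus be tested in $O(p)$ operations, however large the groups are. See [1] for later work on the linear algebra of block matrices.

Positive definiteness settles validity for Gaussian models. Block patterns are also used for Kendall's tau [14, 19] and for binary data, where it does not suffice. Call a matrix *attainable* if it equals $\mathbb E[XX^\top]$ for a random vector $X$ with coordinates $\pm1$. Attainable matrices form the cut polytope. They are exactly the correlation matrices of symmetric Bernoulli variables [11], the Blomqvist's beta matrices [10, Proposition 5], and the Kendall's tau matrices of random vectors with continuous margins [13].

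For unstructured matrices, attainability is NP-complete [16, 2]. See [5] for recent variants, and [3] for a comparison of the volumes of the attainable and positive semidefinite sets. Structure is the usual remedy. Hofert and Koike [10] ask whether a block pattern reduces the dimension of such problems, and they use the block average map of [17] to this end. Shyamalkumar and Tao [18] argue that parametric families are the relevant case in practice, and give polynomial algorithms for several families of tail dependence and Bernoulli matrices. For a single group the answer is explicit [15], and the reduction to group sums is known [8]. Related ranges in small dimension appear in [6]. To our knowledge, no lower bound was available for $\mathcal B_p^{\text{bg-iso}}$. Lower bounds for the whole cut polytope do not provide one, because this class is a section with only $p+1$ parameters.

Our question is whether the interval of [17] has a counterpart for attainable matrices. We show that it has an accurate approximate counterpart but no simple exact one. We work with the lower endpoint and with

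$$b\in\Delta:=[1/4,1/2]^p ,$$

so that the lower bounds owe nothing to extreme within group correlations.

Section 2 sets up the problem. Section 3 states the theorems, Section 4 draws two consequences, and Section 5 works out a small case. Proofs are in Section 6.

## 2 Preliminaries

### 2.1 Notations and basics

The norm $\|\cdot\|_\infty$ of a vector or matrix is its largest entry in absolute value, and the $e_k$ are coordinate vectors. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $p\to\infty$, uniformly in $n$. We use two elementary devices.

- *Bounded vectors with a given covariance.* For $S\succeq0$ of size $d$, let $Z_S$ be $S^{1/2}$ applied to a vector of independent fair signs. It is centered, has covariance $S$, lies in the range of $S$, and satisfies $|(Z_S)_i|\le\sqrt{dS_{ii}}$.
- *Rounding* (triangular dither). Write a real $t$ as $k+\theta$ with $k\in\mathbb Z$ and $|\theta|\le1/2$. Put mass $\frac12(\frac12\pm\theta)^2$ at $k\pm1$ and mass $\frac34-\theta^2$ at $k$. This random integer has mean $t$, has variance exactly $1/4$, and is within distance $2$ of $t$.

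Each use of these devices draws fresh independent randomness.

### 2.2 The block average map

Replacing each block of $A(b,c)$ by its mean gives

$$\phi(A(b,c))=\operatorname{diag}(\alpha)+c(J_p-I_p),\qquad \alpha_k=\frac{1+(n-1)b_k}{n}.$$

For $b\in\Delta$ we have $\max(1/4,\,1/n+1/8)\le\alpha_k\le3/4$. Put

$$V=\{-1,-1+2/n,\dots,1\},\qquad K=\operatorname{conv}\{ss^\top: s\in V^p\}.$$

Then

$$A(b,c)\text{ is attainable}\iff\phi(A(b,c))\in K .$$

For the direct implication, take for $s$ the group means of $X$. For the converse, given $s$, draw independently in each group a uniform sign vector with mean $s_k$.

### 2.3 The two lower endpoints

Let $b\in\Delta$. By [17, Lemma 1 and Theorem 3], the polynomial

$$d_p(c)=\prod_k(\alpha_k-c)+c\sum_k\prod_{l\ne k}(\alpha_l-c)$$

has a single negative root $r(b)$, and for $c\le0$ we have $A(b,c)\succ0$ if and only if $c>r(b)$. This root solves

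$$-\frac1r=\sum_k\frac1{\alpha_k-r},\tag{1}$$

and $|r|$ is of order $1/p$.

For $b\in[0,1]^p$ the value $c=0$ is attainable (Lemma 1 below). Let $c_-(b)$ be the smallest attainable value. Since $K$ is a polytope, $c_-$ is convex and piecewise affine. On $\Delta$,

$$-\frac1{p-1}\le r(b)\le c_-(b)\le0 .$$

A *piece* is an affine function that agrees with $c_-$ on a nonempty open subset of $\Delta$. We denote by $F(p,n)$ the number of pieces.

### 2.4 A parameterization of the boundary

For $a>0$ and weights $w_k>0$ with sum $W$, let

$$\Sigma=a\Big(\operatorname{diag}(1/w_1,\dots,1/w_p)-\frac{J_p}{W}\Big).\tag{2}$$

Then $\Sigma w=0$. Let $a_n=(n+2)/(3n)$. This is the variance of the uniform law on $V$, and also the value of $\alpha_k$ at $b_k=1/3$.

Call $(a,w)$ *admissible* if $p\ge1000$, $|a-a_n|\le0.001$ and $1\le w_k\le1.01$ for all $k$. In that case $\alpha_k=a(1/w_k-1/W)$ is within $0.01$ of $a_n$, so the corresponding $b$ lies in $\Delta$. By (1),

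$$r(b)=-a/W,\qquad \Sigma=\phi\big(A(b,r(b))\big).$$

## 3 Main results

### 3.1 The root as an approximation

The endpoint of [17] is correct up to a relative error $O(1/p)$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $p,n\ge2$ and $b\in\Delta$,*
$$0\le c_-(b)-r(b)\le \frac{C}{p^2}.$$
*For all $n\ge2$ and $p\ge1000$, some $b\in\Delta$ satisfies $c_-(b)-r(b)\ge1/(Cn^2p^2)$.*

### 3.2 The exact endpoint

**Theorem 2.** *There is an absolute constant $C$ such that, for all $p,n\ge2$,*
$$(n+1)^{\,p^2-Cp^{3/2}\log^2p}\le F(p,n)\le\big(n(p+1)\big)^{p^2+p}.$$

Thus $\log F(p,n)\sim p^2\log n$ when $p\to\infty$ and $\log n/\log p\to\infty$. For fixed $n$, a factor of order $\log p$ remains between the logarithms of the two bounds. Groups of size two already give at least $3^{(1-o(1))p^2}$ pieces, for a function of only $p$ variables.

The reason is that, on most of a set of dimension $p-o(p)$, the function $c_-$ is exponentially close to the curved function $r$. An affine function can follow $r$ so closely only on a very small region.

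A large number of pieces does not in itself exclude a fast algorithm. The next result does, unless P = NP.

**Theorem 3.** *Fix $n\ge2$. The following problem is NP-complete: given $p$, a rational $b\in\Delta$ and a rational $c$ with $r(b)<c<0$, written in binary, decide whether the positive definite matrix $A(b,c)$ is attainable.*

The hard instances have $c$ exponentially close to $r(b)$. We make no claim about the hardness of computing $c_-$ to inverse polynomial accuracy.

## 4 Corollaries

The polynomial $d_p$ has total degree $p$ in $(b,c)$ and vanishes on the graph of $r$. Its counterpart for attainability is far larger.

**Corollary 1.** *The least degree of a nonzero polynomial $P$ with $P(b,c_-(b))=0$ for all $b\in\Delta$ is $F(p,n)$.*

Next, consider computation trees that use real constants, the operations $+,-,\times$, and sign tests. On $\Delta\times[-1,0]$, positive definiteness is decided in depth $O(p)$ by evaluating $d_p$.

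**Corollary 2.** *A computation tree deciding attainability on $\Delta\times[-1,0]$ has depth at least $(1-o(1))\,p^2\log_6(n+1)$. In particular, for each sufficiently large $p$, the depth cannot be bounded independently of the group size.*

## 5 A numerical illustration

Take three groups of size two, so that $V=\{-1,0,1\}$ and $\alpha_k\in[5/8,3/4]$. Every $s\in V^3$ satisfies

$$s_1s_2+s_1s_3+s_2s_3\ge-1,\qquad (s_i+s_j)(s_1+s_2+s_3)\ge0\quad(i\ne j).$$

The second inequality holds because its two factors are integers differing by at most one. Taking expectations gives the lower bound in

$$c_-(b)=\max\Big\{-\frac13,\ \max_{i<j}\Big(-\frac{\alpha_i+\alpha_j}4\Big)\Big\}.$$

To attain this value $c$, put mass $1+3c$ at $0$. For each $k$, with $i<j$ the two other indices, put mass $-3c-\alpha_k$ at $e_i-e_j$ and mass $(\alpha_i+\alpha_j+4c)/2$ at $e_i+e_j-e_k$. Hence $F(3,2)=4$.

For $b=(1/4,1/4,1/2)$ we find $r=(3-\sqrt{69})/16\approx-0.332$ and $c_-=-0.3125$. So $c=-0.32$ gives a positive definite matrix that is not a Kendall's tau matrix.

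## 6 Proofs

### 6.1 Four lemmas

**Lemma 1.** *(i) A symmetric matrix $B$ with $B_{kk}\in[1/n,1]$ and $|B_{kl}|\le B_{kk}B_{ll}/p$ for $k\ne l$ belongs to $K$.*

*(ii) Let $b\in\Delta$, $B=\phi(A(b,r(b)))$ and $\epsilon>0$. Suppose that some $B'\in K$ differs from $B$ by at most $\epsilon$ off the diagonal and by at most $p\epsilon$ on it. Then $c_-(b)-r(b)\le128\,\epsilon$.*

*Proof.* (i) Take independent symmetric $s_k\in V$ with $\mathbb Es_k^2=B_{kk}$, by mixing $\pm1$ with the elements of $V$ nearest to $0$. The pairs $\{k,l\}$ with $k+l\equiv j \pmod p$ form a matching $M_j$. Reweight the law of $s$ by the density

$$\prod_{\{k,l\}\in M_j}\Big(1+\frac{pB_{kl}\,s_ks_l}{B_{kk}B_{ll}}\Big).$$

The margins are unchanged. The covariance is $pB_{kl}$ on $M_j$ and zero for other pairs. Now average over the $p$ values of $j$.

(ii) Let $t=64p\epsilon$. By (i), $B''=\operatorname{diag}(\alpha)+(B-B')/t$ lies in $K$. So does $(B'+tB'')/(1+t)=\phi(A(b,r/(1+t)))$. Therefore $c_--r\le t|r|\le128\,\epsilon$. ∎

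The next lemma is linear calibration, as used in survey sampling [7].

**Lemma 2.** *Let $\nu$ be a finite positive measure, and let $f=(f_1,\dots,f_D)$ satisfy $f_1=1$, $|f_i|\le1$ and $G:=\int ff^\top d\nu\succeq\rho I$ with $\rho>0$. If $z_1=1$ and $\|z-\int f\,d\nu\|_\infty\le\rho/D$, then $z$ is the mean of $f$ under a probability measure absolutely continuous with respect to $\nu$.*

*Proof.* Put $\theta=G^{-1}(z-\int f\,d\nu)$. Then $|\theta^\top f|\le1$ by the Cauchy–Schwarz inequality, and $(1+\theta^\top f)\nu$ is the required measure. ∎

**Lemma 3.** *Let $N\ge100$ be even and $\alpha\in[0.3,0.7]$. Let $y$ be a random element of $\frac2n\mathbb Z\cap[-N,N]$ with $\mathbb Ey^2\le2N$. Then $y=s_1+\dots+s_N$, where $s_i\in V$, $\mathbb Es_i^2=\alpha$, and the $s_i$ are exchangeable conditionally on all variables defined before them.*

*Proof.* We can write $y$ as a sum of $N$ terms taking two adjacent values of $V$. Their mean square is at most $(y/N)^2+1/n^2$, whose expectation is at most $0.27$. We can also take all terms but one equal to $\pm1$, with mean square at least $0.99$. Mix the two choices with a suitable fixed probability and permute uniformly. ∎

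In this construction $\mathbb Es_is_j=(\mathbb Ey^2-N\alpha)/(N(N-1))$ for $i\neq j$, and $\mathbb E[s_iZ]=\mathbb E[yZ]/N$ for any earlier variable $Z$. Consequently, when a *class* of $N$ groups shares one weight, it suffices to construct the sum of their coordinates. If the second moments involving class sums are within $\epsilon$ of those prescribed by $\Sigma$, the same holds after each class has been split with $\alpha=\Sigma_{kk}$.

We now come to the construction behind both lower bounds. Let $L\ge1$, let $N\ge10^6L$ be even, and put $\eta=100^{-L}$. A *reservoir* consists of $L+1$ classes of $N$ groups, with weights

$$v_0=1,\qquad v_j=1+100^{-j}\quad(1\le j\le L).$$

Write $\bar v=\sum_jv_j\ge2$. The remaining groups are called *free* and are numbered $1,\dots,m$. The reservoir turns the equation $w^\top s=0$ into a congruence on the free groups.

**Lemma 4.** *Let $(a,w)$ be admissible and contain a reservoir. Let $(s,T)$ be a random element of $V^m\times[-1,1]$, and put $u=\sum_{k\le m}w_ks_k-T$. Assume that*

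1. *$u\in\frac{2\eta}n\mathbb Z$ and $|u|\le N$;*
2. *$\mathbb Es_ks_l=\Sigma_{kl}$ and $\mathbb E[Ts_k]=0$ for all $k,l\le m$.*

*Then some $\Sigma'\in K$ satisfies $\|\Sigma'-\Sigma\|_\infty\le\mathbb ET^2$.*

*Proof.* We construct the vector $y=(y_0,\dots,y_L)$ of class sums of the reservoir. The integer vectors

$$\beta_1=100e_1-101e_0,\qquad \beta_j=100e_j-e_{j-1}-99e_0\quad(2\le j\le L)$$

form a basis of $v^\perp$. Let $\Gamma=aN(\operatorname{diag}(1/v_j)-J/\bar v)$. We have $\Gamma v=0$, and by interlacing the other eigenvalues of $\Gamma$ are at least $aN/1.01\ge N/4$. Hence

$$S=\Gamma-n^{-2}\sum_j\beta_j\beta_j^\top$$

is positive semidefinite, with range in $v^\perp$.

The vector $y^*=-(u/\eta)(e_L-e_0)$ lies in $\frac2n\mathbb Z^{L+1}$ and satisfies $v^\top y^*=-u$. So there are reals $t_j$ with

$$-\frac u{\bar v}\mathbf 1+Z_S=y^*+\frac2n\sum_jt_j\beta_j .$$

Round each $t_j$ and call the resulting vector $y\in\frac2n\mathbb Z^{L+1}$. Given $(s,T)$, it has mean $-(u/\bar v)\mathbf 1$ and covariance $\Gamma$. Moreover,

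$$|y_j|\le N/2+\sqrt{(L+1)N}+202L\le N .$$

The free weights sum to $W-N\bar v$. By assumption 2,

$$\mathbb E[us_k]=\frac{aN\bar v}{W},\qquad \mathbb Eu^2=\frac{aN\bar v(W-N\bar v)}{W}+\mathbb ET^2 .$$

It follows that

$$\mathbb E[y_js_k]=-\frac{aN}W,\qquad \mathbb E[y_iy_j]=\frac{aN}{v_j}1_{i=j}-\frac{aN^2}W+\frac{\mathbb ET^2}{\bar v^2}.$$

Apart from the last term, these are the values prescribed by (2). Lemma 3 completes the proof. ∎

### 6.2 Proof of Theorem 1

For the upper bound we may assume that $p$ is large. The computation is in the spirit of Hájek's analysis of rejective sampling [9].

Take independent symmetric $s_k\in V$ with $\mathbb Es_k^2=\alpha_k$, and put $\omega_k=1/(4\alpha_k)\in[1/3,1]$. Fix a smooth even function $g\ge0$, supported in $[-1,1]$, with $g(0)=1$ and nonnegative Fourier transform. A normalized self-convolution of an even bump will do. Reweight the law of $s$ in proportion to $\int g(t)\exp(it\sum_k\omega_ks_k)\,dt$, and let $B'\in K$ be the new second moment matrix.

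For $|t|\le1$, the function $\varphi_k(t)=\mathbb E\cos(t\omega_ks_k)$ satisfies

$$\cos1\le\varphi_k(t)\le e^{-t^2/36},\qquad \log\varphi_k(t)=-\omega_k^2\alpha_kt^2/2+O(t^4).$$

With $\sigma^2=\frac1{16}\sum_k\alpha_k^{-1}\in[p/12,p/4]$, this gives

$$g(t)\prod_k\varphi_k(t)=e^{-\sigma^2t^2/2}+O\big((t^2+pt^4)e^{-pt^2/36}\big).$$

Let $\pi$ be the probability measure with density proportional to the left side. Integration yields $\int t^2d\pi=\sigma^{-2}+O(p^{-2})$ and $\int t^4d\pi=O(p^{-2})$.

Put $\psi_k(t)=\mathbb E[s_k\sin(t\omega_ks_k)]/\varphi_k(t)=t/4+O(|t|^3)$. By independence and symmetry,

$$B'_{kk}=\int\frac{\mathbb E[s_k^2\cos(t\omega_ks_k)]}{\varphi_k(t)}\,d\pi=\alpha_k+O(1/p),$$

$$B'_{kl}=-\int\psi_k\psi_l\,d\pi=-\frac1{\sum_j\alpha_j^{-1}}+O(p^{-2})\qquad(k\neq l).$$

By (1), $-1/r=\sum_j\alpha_j^{-1}+O(1)$, so $B'_{kl}=r+O(p^{-2})$. Lemma 1(ii) gives the upper bound.

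For the lower bound take $a=a_n$ and $w=(1,\dots,1,1+1/(100n))$. Since $\sum_ks_k\in\frac1n\mathbb Z$, every $s\in V^p$ satisfies $|w^\top s|\ge|s_p|/(100n)$. Under a law attaining $c_-$, the identity $\Sigma w=0$ gives

$$(c_--r)\Big(W^2-\sum_kw_k^2\Big)=\mathbb E(w^\top s)^2\ge\frac{\alpha_p}{(100n)^2}.\qquad∎$$

### 6.3 Proof of Theorem 2

**Upper bound.** Let $d=p(p+1)/2\ge3$. The polytope $n^2K$ has integer vertices in $[-n^2,n^2]^d$, and it is full-dimensional by Lemma 1. Choose $d+1$ affinely independent vertices. Every facet misses one of them. The pyramids from a given vertex over the facets that miss it have disjoint interiors, and each has volume at least $1/d!$. So the number of facets is at most

$$(d+1)!\,(2n^2)^d\le(2dn^2)^d\le\big(n(p+1)\big)^{p^2+p}.$$

The function $c_-$ is the maximum of the affine lower bounds on $c$ given by these facets.

**Lower bound.** Step 2 below is a second moment argument of the kind used for number partitioning [12]. Counting facets through closeness to a curved surface is the strategy of Bárány and Pór [4] for random 0/1 polytopes.

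By enlarging $C$, we may assume that $p$ exceeds an absolute constant. Take a reservoir with

$$L=\lceil10\log_{100}p\rceil,\qquad N=2\lceil\sqrt p\log p\rceil .$$

Then $p^{-10}/100\le\eta\le p^{-10}$, and there are $m=p-O(\sqrt p\log^2p)$ free groups. Put $W_0=m+N\bar v$.

*Step 1: a spread-out reference law.* Let $\nu$ be uniform on $V^m$, and write $\sigma=\sum_{k\le m}s_k$. Define $\mu_0$ and $\mu_1$ by conditioning $\nu$ on

$$\{s\ne0,\ |\sigma|\le p^{1/4}\}\qquad\text{and}\qquad\{s\ne0,\ |\sigma|\le N/2\}$$

respectively. The first event has probability at least $1/p$, by the Berry–Esseen theorem. The second has probability $1-O(p^{-100})$, by Hoeffding's inequality.

The laws $\mu_t=(1-t)\mu_0+t\mu_1$ are exchangeable. Hoeffding's inequality for $\sum_ks_k^2$ shows that $\mathbb E_ts_1^2=a_n+o(1)$, uniformly in $t$. The ratio $\mathbb E_t\sigma^2/\mathbb E_ts_1^2$ is at most $4\sqrt p$ at $t=0$ and equals $(1+o(1))m$ at $t=1$. For some $t$ it therefore equals $m(W_0-m)/(W_0-1)$, which has order $\sqrt p\log^2p$. Since $\mathbb E_t\sigma^2\le\sqrt p+tm$, this $t$ is at least $p^{-1/2}$.

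Let $\mu=\mu_t$ and $a=\mathbb E_\mu s_1^2/(1-1/W_0)=a_n+o(1)$. By exchangeability,

$$\mathbb E_\mu ss^\top=a(I_m-J_m/W_0),\qquad \max_s\mu(s)\le p\,(n+1)^{-m}.\tag{3}$$

Let $U$ be uniform on $[-1,1]$ and independent of $s$. Let $f(s,U)$ list the $D\le p^2$ functions

$$1,\qquad s_ks_l\ \ (k\le l),\qquad Us_k .$$

Under $\nu$, the functions $1$, $s_k^2-a_n$, $s_ks_l$ $(k<l)$ and $Us_k$ are orthogonal. Their norms are bounded below by an absolute constant, since $\operatorname{Var}(s_k^2)$ is positive for $n\ge2$ and tends to $4/45$ as $n\to\infty$. Undoing the centering of the $s_k^2$ costs a factor $O(m)$, so the least eigenvalue of $\mathbb E_\nu ff^\top$ is at least a constant times $1/p$. The same holds for $\mu_1$, which is within $O(p^{-100})$ of $\nu$ in total variation. As $\mu\ge p^{-1/2}\mu_1$,

$$\mathbb E_\mu ff^\top\succeq2p^{-2}I .\tag{4}$$

*Step 2: for most weights, the gap is exponentially small.* Let $\xi$ be uniform on $[0,1]^m$, and give the free groups the weights $w_k=1+2\eta\xi_k$. The pair $(a,w)$ is admissible. Put

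$$\delta=p^{30}(n+1)^{1-m}.$$

For $s\in V^m\setminus\{0\}$, let $\tau(s)\in[-1/2,1/2)$ be congruent to $n\,\xi^\top s$ modulo $1$. Since $ns$ is a nonzero integer vector, $\tau(s)$ is uniform. Moreover, $\tau(s)$ and $\tau(s')$ are independent unless $s'$ is proportional to $s$, which happens for at most $n+1$ vectors $s'$.

Let $\hat\mu$ be the measure that gives mass $\mu(s)/(2\delta)$ to the point $(s,\tau(s)/\delta)$, for each $s$ with $|\tau(s)|\le\delta$. Each entry of $\int ff^\top d\hat\mu$ has as its mean the corresponding entry of $\mathbb E_\mu ff^\top$. By (3), its variance is at most

$$\frac{(n+1)\max_s\mu(s)}{2\delta}\le p^{-29}.$$

Call $\xi$ *good* if all these entries are within $p^{-10}$ of their means. By Chebyshev's inequality, $\xi$ is good with probability at least $1-p^{-5}$.

Fix a good $\xi$. By (4), $\int ff^\top d\hat\mu\succeq p^{-2}I$. By (3), the vector $(1,(\Sigma_{kl})_{k\le l\le m},0)$ is within $O(p^{-10})$ of $\int f\,d\hat\mu$. Lemma 2 thus provides a law of $s$ such that

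$$|\sigma|\le N/2,\qquad|\tau(s)|\le\delta,\qquad\mathbb Es_ks_l=\Sigma_{kl},\qquad\mathbb E[\tau(s)s_k]=0 .$$

Put $T=2\eta\tau(s)/n$. Then

$$u=\sum_{k\le m}w_ks_k-T=\sigma+\frac{2\eta}n\big(n\,\xi^\top s-\tau(s)\big)$$

lies in $\frac{2\eta}n\mathbb Z$, because $\sigma\in\frac1n\mathbb Z$ and $1/\eta$ is even. Also $|u|\le N$. Lemmas 4 and 1(ii) give

$$0\le c_--r\le128\,\delta^2\qquad\text{for every good }\xi.\tag{5}$$

*Step 3: each piece covers little.* Call $\xi$ *regular* if the $2m$ points $\xi\pm\delta e_k$ lie in $[0,1]^m$ and are good. Regular points have measure at least $1-2m(\delta+p^{-5})\ge1/2$.

Write a piece as $\lambda_0+\sum_{k\le p}\lambda_k\alpha_k$. By convexity it is at most $c_-\le0$ for all $\alpha\in[1/n,1]^p$. It is at least $-1/(p-1)$ at some point whose distance to the boundary of this cube is at least $1/8$. Hence $\sum_{k\ge1}|\lambda_k|\le8/(p-1)$, and $\lambda_*:=1-\sum_{k\ge1}\lambda_k$ lies in $[1/2,2]$.

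The difference between the piece and $r$ is

$$\Lambda(\xi)=\lambda_0+a\sum_{k=1}^p\frac{\lambda_k}{w_k}+\frac{a\lambda_*}W .$$

Its second derivatives are bounded by $1$, and for $k\le m$,

$$\partial_k\Lambda=-\frac{2\eta a}{w_k^2}\Big(\lambda_k+\lambda_*\frac{w_k^2}{W^2}\Big).$$

Suppose the piece equals $c_-$ at a regular $\xi$. Then $\Lambda(\xi)\ge0$, while (5) gives $\Lambda(\xi\pm\delta e_k)\le128\,\delta^2$. Taylor's formula yields $|\partial_k\Lambda(\xi)|\le129\,\delta$, and so

$$(w_k/W)^2=-\lambda_k/\lambda_*+O(p^{10}\delta)\qquad(k\le m).$$

Let $\xi'$ be another regular point where the same piece equals $c_-$. Since $w_k/W\ge1/(2p)$, we get $|w_k/W-w_k'/W'|=O(p^{11}\delta)$. Now $\sum_{k\le m}w_k/W=1-N\bar v/W$, so summing over $k$ gives $|W-W'|=O(p^{14}\delta)$. Thus $|w_k-w'_k|=O(p^{14}\delta)$, and $\|\xi-\xi'\|_\infty\le p^{25}\delta$.

Each piece therefore accounts for a set of regular points of measure at most $(p^{25}\delta)^m$. We conclude that

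$$F(p,n)\ge\tfrac12(p^{25}\delta)^{-m}=\tfrac12\,p^{-55m}(n+1)^{m(m-1)}\ge(n+1)^{p^2-O(p^{3/2}\log^2p)}.\qquad∎$$

### 6.4 Proof of Theorem 3

The problem is in NP. By Carathéodory's theorem, a certificate is a list of at most $p(p+1)/2+1$ points of $V^p$, which is checked by linear programming.

We reduce from the 3-colorability of a graph $G$ with $g\ge2$ vertices. Step 1 is a variant of the known hardness of the cut cone [2], with the margin and the degree bound that we need. Step 2 packs many conditions into one equation by means of prime denominators, a device also used in [20].

*Step 1: a cut problem with a margin.* Let $G'$ be the Cartesian product of $G$ with a triangle. If $G$ is 3-colorable, the vertices of $G'$ split into three independent sets $I_1,I_2,I_3$. Otherwise every independent set of $G'$ has at most $g-1$ vertices.

Add two vertices $o,t$, adjacent to each other and to all vertices $v$ of $G'$. Define a vector $d$ on the edges by $d_{ot}=1$, $d_{ov}=1/3$, and $2/3$ on all other edges. In the colorable case, $d$ is the average of the indicator vectors of the three cuts $I_i\cup\{t\}$.

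Consider the linear form

$$\Psi_0(x)=(g-1)x_{ot}-\sum_vx_{ov}+\frac12\sum_{uv\in G'}(x_{ou}+x_{ov}-x_{uv})+\frac12\sum_v(x_{ov}+x_{tv}-x_{ot}).$$

It satisfies $\Psi_0(d)=-1$. Take a cut whose side avoiding $o$ meets $G'$ in a set $I$ spanning $e(I)$ edges. The value of $\Psi_0$ is $g-1-|I|+e(I)$ if $t$ is on that side, and $e(I)$ if it is not. As $I$ contains an independent set of size at least $|I|-e(I)$, both values are nonnegative in the non-colorable case.

Now replace each vertex by a path, with one vertex for each incident edge. This gives a simple graph $(\mathcal U,\mathcal E)$ of maximum degree three. Extend $d$ by $0$ on the new edges, and let $\Psi$ be $\Psi_0$ plus $\|\Psi_0\|_1$ times the sum of the new coordinates. Then $\Psi(d)=-1$. In the non-colorable case, $\Psi$ is still nonnegative on every cut.

Put $\gamma=1/(4\|\Psi\|_1)$ and $d^*_j=(1-\gamma)d_j+\gamma/2$. We have shown:

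- **(a)** If $G$ is 3-colorable, there is a random $\chi\in\{0,1\}^{\mathcal U}$, whose law is at least $\gamma$ times the uniform law, with $\mathbb P(\chi_u\ne\chi_v)=d_j^*$ for every edge $j=uv$.
- **(b)** Otherwise, no nonnegative combination of cut vectors is within $\gamma$ of $d^*$ in the norm $\|\cdot\|_\infty$.

*Step 2: the block matrix.* Let $R=1000n|\mathcal U|$ and $Q=g^{C'}$, where the integer constant $C'$ is large enough for the estimates below. Write $\tilde O(x)$ for a quantity bounded by $x$ times a power of $g$ that does not depend on $C'$. For matrices this is meant entrywise.

By the prime number theorem, we can find distinct odd primes

$$q_j\in[Q/d_j^*,\,1.01\,Q/d^*_j]\qquad(j\in\mathcal E).$$

Let $m_j$ be a multiple of $n$ within $n$ of $0.9\,d_j^*q_j^2/Q$, so that $0.89\le m_j/q_j\le0.92$. Let $m_u=R$ for $u\in\mathcal U$.

For each $i\in\mathcal U\cup\mathcal E$, create a class of $2m_i/n$ free groups, with weights

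$$w_u=1+\eta\sum_{j\ni u}\frac1{q_j},\qquad w_j=1+\frac{2\eta}{q_j}.$$

Add a reservoir with $N=2Q^4$ and with $L$ minimal such that $\eta\le Q^{-3}$. Take $a=a_n$. These data are admissible and computable in polynomial time.

For $s\in V^p$, let $z_i\in\mathbb Z\cap[-m_i,m_i]$ be $n/2$ times the sum of class $i$. Make the invertible change of variables

$$x_u=z_u,\qquad h_j=\frac{z_u+z_v+2z_j}{q_j}\quad(j=uv).$$

The weights were chosen so that

$$\sum_{k\text{ free}}w_ks_k=\frac2n\Big(\sum_iz_i+\eta\sum_jh_j\Big).\tag{6}$$

Put $\kappa=na/2$. The matrix $\Sigma$ prescribes

$$\mathbb Ez_iz_{i'}=\frac{\kappa m_i}{w_i}1_{i=i'}-\frac{am_im_{i'}}W=\kappa m_i1_{i=i'}+\tilde O(Q^{-2}).$$

Equivalently, with $\lambda=3.6\,\kappa/Q$, it prescribes the following second moments for $(x,h)$:

$$\Theta_{xx}=\kappa RI+\tilde O(Q^{-2}),\qquad(\Theta_{xh})_{uj}=\frac{\kappa R}{q_j}1_{u\in j}+\tilde O(Q^{-3}),$$

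$$\Theta_{hh}=\lambda\Omega,\qquad\Omega=\operatorname{diag}(d^*)+\tilde O(Q^{-1}).$$

We claim that $\Sigma\in K$ if and only if $G$ is 3-colorable.

*Step 3: attainability implies colorability.* Suppose that $\mathbb Ess^\top=\Sigma$. Then $w^\top s=0$ almost surely. The contribution of the reservoir to $w^\top s$ lies in $\frac{2\eta}n\mathbb Z$, so (6) shows that $\sum_jh_j$ is an integer. The $q_j$ being distinct primes, every $h_j$ is an integer.

We have $|h_j|\le(2R+2m_j)/q_j<2$ and $h_j\equiv x_u+x_v\pmod 2$. Thus $(h_j^2)_j$ is the cut vector defined by the parities of $x$. The diagonal of $\Omega$ is therefore a nonnegative combination of cut vectors. It is within $\gamma$ of $d^*$, so $G$ is 3-colorable by (b).

*Step 4: colorability implies attainability.* Take $\chi$ from (a). Let $h_j$ be an independent fair sign if the edge $j$ is cut, and $0$ otherwise. Then $\mathbb Ehh^\top=\operatorname{diag}(d^*)$.

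For uniform $\chi$, the functions $1$, $h_j^2-1/2$ and $h_jh_{j'}$ $(j<j')$ are orthogonal, with squared norms at least $1/4$. Under our law, the Gram matrix of $1$ and the $h_jh_{j'}$ $(j\le j')$ therefore has least eigenvalue at least a constant times $\gamma/|\mathcal E|$. By Lemma 2, we can reweight so that $\mathbb Ehh^\top=\Omega$. Use this law with probability $\lambda$, and otherwise set $\chi=0$ and $h=0$. Then

$$\mathbb Ehh^\top=\Theta_{hh},\qquad h_j\in\{-1,0,1\},\qquad h_j\equiv\chi_u+\chi_v\pmod 2 .$$

Let $P=\Theta_{xh}\Theta_{hh}^{-1}$ and $S=\Theta_{xx}-P\Theta_{hh}P^\top$. The estimates of Step 2 give

$$P_{uj}=\frac{RQ}{3.6\,q_jd_j^*}1_{u\in j}+\tilde O(Q^{-1}),\qquad S=\kappa RI+\tilde O(Q^{-1}).$$

Since degrees are at most three, $\sum_j|P_{uj}|\le0.85R$. Also $S\succeq I$ and $S_{uu}\le nR$.

Obtain $x$ from $Ph+Z_{S-I}$ by rounding coordinate $u$ to the grid $\chi_u+2\mathbb Z$. On this grid the rounding error is centered, has variance $1$, and is at most $4$ in absolute value. Given $(\chi,h)$, the vector $x$ has mean $Ph$ and covariance $S$. So $(x,h)$ has exactly the prescribed second moments. Furthermore,

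$$|x_u|\le0.85R+\sqrt{|\mathcal U|nR}+4\le R .$$

By the parity condition, $z_j=(q_jh_j-x_u-x_v)/2$ is an integer, and $|z_j|\le q_j/2+R\le m_j$.

Lemma 3 now produces free coordinates with $\mathbb Es_ks_l=\Sigma_{kl}$. By (6), their weighted sum lies in $\frac{2\eta}n\mathbb Z$, and its absolute value is $\tilde O(Q)\le N$. Lemma 4 with $T=0$ gives $\Sigma\in K$. This proves the claim.

*Step 5: moving into the positive definite interval.* For the $b$ just constructed, $G$ is 3-colorable exactly when $c_-(b)=r(b)$. Both $b$ and $r(b)=-a/W$ are rational of polynomial bit size. By Cramer's rule, the facets of $K$ have integer equations of bit size polynomial in $p$, and $c_-(b)$ is found by solving one of them for $c$.

We can therefore compute a polynomially bounded $M$ such that $2^{-M}<|r(b)|$ and such that $c_-(b)-r(b)$ is either zero or greater than $2^{-M}$. Take $c=r(b)+2^{-M}$. Then $r(b)<c<0$, and $A(b,c)$ is attainable if and only if $G$ is 3-colorable. ∎

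### 6.5 Proof of corollaries

*Proof of Corollary 1.* For each piece $\ell$, the polynomial $P$ vanishes on a relatively open subset of the hyperplane $c=\ell(b)$, so it is divisible by $c-\ell(b)$. These $F(p,n)$ linear factors are pairwise non-proportional. Their product vanishes on the whole graph. ∎

*Proof of Corollary 2.* This is the standard degree argument. A tree of depth $t$ contains at most $3^t$ tests, each on a polynomial of degree at most $2^t$. Let $P$ be the product of those tested polynomials that are not identically zero. The answer of the tree is locally constant where $P\ne0$, so $P$ vanishes on the graph of $c_-$. Corollary 1 gives $6^t\ge F(p,n)$, and Theorem 2 concludes. ∎

## References

1. I. Archakov, P. R. Hansen. A canonical representation of block matrices with applications to covariance and correlation matrices. arXiv:2012.02698.
2. D. Avis, M. Deza. The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks* 21, 1991.
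3. D. Avis, L. Devroye, A. Deza. On the volumes of the elliptope, metric polytope, and cut polytope. arXiv:2604.16735.
4. I. Bárány, A. Pór. On 0-1 polytopes with many facets. *Adv. Math.* 161, 2001.
5. A. Caprara, F. Furini, C. Gentile, L. Liberti, A. Lodi. Hardness of some optimization problems over correlation polyhedra. arXiv:2605.02896.
6. N. R. Chaganty, H. Joe. Range of correlation matrices for dependent Bernoulli random variables. *Biometrika* 93, 2006.
7. J.-C. Deville, C.-E. Särndal. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 1992.
8. R. Fontana, P. Semeraro. Exchangeable Bernoulli distributions: high dimensional simulation, estimate and testing. arXiv:2101.07693.
9. J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.* 35, 1964.
10. M. Hofert, T. Koike. Compatibility and attainability of matrices of correlation-based measures of concordance. arXiv:1810.07126.
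11. M. Huber, N. Marić. Bernoulli correlations and cut polytopes. arXiv:1706.06182.
12. N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.
13. A. J. McNeil, J. G. Nešlehová, A. D. Smith. On attainability of Kendall's tau matrices and concordance signatures. *J. Multivariate Anal.* 191, 2022.
14. S. Perreault, T. Duchesne, J. G. Nešlehová. Detection of block-exchangeable structure in large-scale correlation matrices. arXiv:1706.05940.
15. I. Pinelis. What intraclass covariance structures can symmetric Bernoulli random variables have? arXiv:2210.01653.
16. I. Pitowsky. Correlation polytopes: their geometry and complexity. *Math. Programming* 50, 1991.
17. O. Roustant, Y. Deville. On the validity of parametric block correlation matrices with constant within and between group correlations. arXiv:1705.09793.
18. N. D. Shyamalkumar, S. Tao. On tail dependence matrices: the realization problem for parametric families. arXiv:1901.02157.
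19. R. van der Spek, A. Derumigny. Fast estimation of Kendall's tau and conditional Kendall's tau matrices under structural assumptions. arXiv:2204.03285.
20. D. Wojtczak. On strong NP-completeness of rational problems. *Proc. Computer Science Symposium in Russia*, 2018.
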